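# Monotonicity of the information fraction in conditional randomization tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** To monitor a conditional randomization test by error spending, one needs an information fraction that increases to 1. The fraction used by Plamadeala and Rosenberger [*Ann. Statist.* **40** (2012) 30–44] is a ratio of conditional variances of rank statistics. We ask whether it does increase, and answer the question for simple rank scores. It never decreases under Wei's urn design or Smith's designs, whatever the looks, treatment counts and responses. An adjustable biased coin, other than complete randomization, can share this property only if its probability of worsening an imbalance decays exponentially. In particular, the property fails for Efron's biased coin design. For that design, we show that the fraction increases if the imbalances at the looks are at most $2/(p-q)$ and the looks are logarithmically far apart. With imbalances of size $d$, its largest possible value in a large trial is asymptotic to a multiple of $\sqrt d$, and we identify the constant.

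## 1. Introduction

The error spending method of Lan and DeMets (1983) allots type I error $\alpha^*(t_l)-\alpha^*(t_{l-1})$ to the $l$th look at a clinical trial. Here $\alpha^*$ is an increasing function on $[0,1]$ and $t_l$ is the fraction of the total information collected so far. Fisher's information cannot decrease as data accumulate, but it is not available under a randomization model. Following Rosenberger and Lachin (2002), Plamadeala and Rosenberger (2012) replace it with a randomization variance.

Let $T_j=1$ if subject $j$ receives treatment 1 and $T_j=0$ otherwise. Write $N_1(j)$ and $N_2(j)$ for the treatment counts after $j$ subjects, and $D_j=N_1(j)-N_2(j)$ for the imbalance. We consider procedures in which the conditional probability $\phi_{j+1}$ of $T_{j+1}=1$, given the past, depends only on $j$ and $N_1(j)$. Unless stated otherwise, $0<\phi_{j+1}<1$. Efron's (1971) biased coin design $\operatorname{BCD}(p)$, with $1/2<p<1$ and $q=1-p$, sets $\phi_{j+1}$ equal to $p$, $1/2$ or $q$ according as $D_j$ is negative, zero or positive.

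The responses are regarded as fixed numbers, and the data are inspected after $r_1<\cdots<r_L=n$ subjects; we set $r_0=0$. Throughout we use simple rank scores, so that $a_{jr_l}$ is the rank of the $j$th response among the first $r_l$, with midranks for ties. The information and the information fraction are

$$
I_l=\operatorname{Var}\Big(\sum_{j\le r_l}a_{jr_l}T_j\,\Big|\,N_1(r_1),\ldots,N_1(r_l)\Big),\qquad t_l=\frac{I_l}{I_L}. \tag{1.1}
$$

This is equation (4.1) of Plamadeala and Rosenberger (2012), who compute it for the $\operatorname{BCD}(p)$. Their boundary equations presuppose

$$
0<t_1<\cdots<t_L=1. \tag{1.2}
$$

Is (1.2) true? It is not automatic, because new responses change the ranks of the old ones. If $t_l<t_{l-1}$, a negative probability is allotted to look $l$, and if $t_l>1$, the spending function is undefined.

We show that the answer depends on the design. Information never decreases under the designs of Wei (1977) and Smith (1984), and the proof needs no formula for their conditional distributions. It can decrease under the $\operatorname{BCD}(p)$, for every $p$. For that design (1.2) still holds under explicit conditions that cover the usual imbalances. On the other hand, if $d$ is the largest absolute imbalance at the first $l$ looks, the worst case in a large trial is

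$$
t_l\sim\frac{\kappa}{8}\sqrt{\frac{(p-q)\,d}{pq}},\qquad d\to\infty,
$$

where $\kappa\approx1.3$ is defined in (4.4). Thus the information fraction is not even bounded.

To our knowledge the question has not been considered before. Shoben, Rudser and Emerson (2017) found nonmonotone information under a population model, caused by inefficient estimation with longitudinal data. Zhang and Rosenberger (2008) treat conditional tests with one interim look asymptotically. The unconditional covariances of the $\operatorname{BCD}(p)$ were computed by Markaryan and Rosenberger (2010). Li and Deng (2026) express them in a form that shows they are nonpositive, and find the largest eigenvalue of the covariance matrix. They do so by cutting the sequence at randomly chosen returns to balance, a device that we borrow. The effect studied here arises because conditioning on the counts can make covariances positive.

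Section 2 gives a condition under which information is nondecreasing. Section 3 gives a converse for adjustable biased coins. Section 4 contains the quantitative results for Efron's design, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Procedures with nondecreasing information

### 2.1. Information and conditional covariances

Put $\xi_j=2T_j-1$. A *segment* is a run of assignments $\xi_{u+1},\ldots,\xi_v$, conditioned on $D_u$ and $D_v$. Let $\sigma_{ij}$ be its covariances. The sum of the assignments in a segment is fixed, so $\sum_j\sigma_{ij}=0$ and

$$
Q(\mathbf a):=\operatorname{Var}\Big(\sum_{u<j\le v}a_j\xi_j\,\Big|\,D_u,D_v\Big)=-\sum_{i<j}\sigma_{ij}(a_i-a_j)^2. \tag{2.1}
$$

By the Markov property, the segments between successive looks are conditionally independent. Hence $4I_l$ is the sum of the forms (2.1) over the first $l$ segments, evaluated at the ranks of look $l$.

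Call a procedure *conditionally negative* if $\sigma_{ij}\le0$ for all $i\ne j$ in every segment. Call $\mathbf b$ a *contraction* of $\mathbf a$ if $b_i=f(a_i)$ for a nondecreasing function $f$ with Lipschitz constant at most 1. The connection between contractions and the signs of off-diagonal entries goes back to Beurling and Deny (1958).

**Lemma 2.1.** *The ranks at any look are a contraction of the ranks of the same subjects at any later look. Consequently, $I_1\le\cdots\le I_L$ under a conditionally negative procedure.*

*Proof.* The later rank is the earlier rank plus the number of new responses below the given response, with ties counted as one half. Both terms are nondecreasing functions of the response, which proves the first statement. By (2.1), the contribution of each old segment cannot decrease. A new segment contributes a nonnegative amount. ∎

It is enough to check two covariances in each segment.

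**Lemma 2.2.** *Suppose that in every segment the first two assignments have nonpositive covariance, and so do the last two. Then the procedure is conditionally negative.*

*Proof.* Condition throughout on $N_1(u)$, and let $e_{i,v}(k)=E(T_i\mid N_1(v)=k)$ for $u<i\le v$. If $k$ and $k+1$ are both possible values of $N_1(v)$, then

$$
\operatorname{Cov}(T_v,T_{v+1}\mid N_1(v+1)=k+1)=\{e_{v,v}(k)-e_{v,v}(k+1)\}\operatorname{Var}(T_{v+1}\mid N_1(v+1)=k+1),
$$

and the last variance is positive. So $e_{v,v}$ is nondecreasing. Since $e_{i,v+1}(k)$ is a weighted average of $e_{i,v}(k-1)$ and $e_{i,v}(k)$, induction shows that every $e_{i,v}$ is nondecreasing.

The same argument in reversed time shows that $E(T_j\mid N_1(i)=k,N_1(v))$ is nonincreasing in $k$ for $i<j\le v$. Given $N_1(i)$ and the counts at the ends of the segment, $T_i$ and $T_j$ are independent. Their covariance in the segment is therefore that of a nondecreasing and a nonincreasing function of $N_1(i)$, which is nonpositive. ∎

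### 2.2. A condition on the allocation rule

For $0\le k<j$, let

$$
R_j(k)=\frac{P(T_j=1,T_{j+1}=0\mid N_1(j-1)=k)}{P(T_j=0,T_{j+1}=1\mid N_1(j-1)=k)}. \tag{2.2}
$$

**Theorem 2.1.** *If every $R_j$ is nonincreasing in $k$, then the procedure is conditionally negative. In particular, $I_1\le\cdots\le I_L$ for all looks, counts and responses.*

*Proof.* Define $w_j(0)=1$ and $w_j(k+1)=w_j(k)R_j(k)$, so that $w_j$ is log-concave. The probability of a sequence in the segment $(u,v]$ is proportional to

$$
\prod_{u<j<v}w_j(N_1(j)). \tag{2.3}
$$

Indeed, exchanging two adjacent assignments changes the probability and (2.3) by the same factor, and such exchanges connect the reference set.

Let $A_j(k)$ be the sum of $\prod_{u<i\le j}w_i(N_1(i))$ over the paths from the given $N_1(u)$ to $N_1(j)=k$. Then

$$
A_j(k)=w_j(k)\{A_{j-1}(k-1)+A_{j-1}(k)\}.
$$

Products and convolutions preserve log-concavity, so $A_j$ is log-concave. Given $N_1(v)=k$, the covariance of the last two assignments has the sign of $A_{v-2}(k-2)A_{v-2}(k)-A_{v-2}(k-1)^2$, which is nonpositive. The first two assignments are treated in reversed time, and Lemmas 2.2 and 2.1 apply. ∎

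The passage from log-concavity to negative dependence is classical; see Efron (1965) and Joag-Dev and Proschan (1983). For laws of the type (2.3), see also Pemantle (2000) and Dubhashi, Jonasson and Ranjan (2007). The point here is that the conditional reference sets of standard designs have this form.

**Corollary 2.1.** *Information is nondecreasing if*

$$
\phi_{j+1}=\frac{h(N_2(j))}{h(N_1(j))+h(N_2(j))}
$$

*for a positive log-concave sequence $h$. The conclusion holds for complete randomization, for Wei's urn design, with $h(k)=\alpha+\beta k$, and for Smith's designs, with $h(k)=k^\rho$ and any $\rho>0$.*

*Proof.* One can take $w_j(k)$ proportional to $\{1/h(k)+1/h(j-k)\}^{-1}$. This is log-concave, because a sum of log-convex sequences is log-convex. In the named designs with $h(0)=0$, replace $h(k)$ by $h(k+\varepsilon)$ and let $\varepsilon\downarrow0$. Each $I_l$ converges whenever the counts have positive probability. ∎

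## 3. Adjustable biased coin designs

An adjustable biased coin design [Baldi Antognini and Giovagnoli (2004)] has $\phi_{j+1}=F(D_j)$, where $F:\mathbb Z\to(0,1)$ is nonincreasing and $F(-x)=1-F(x)$. The law of a segment then depends only on its length and its two end imbalances. We write $P_x$ for the law of the imbalance chain started at $x$. For these designs, a single positive covariance is enough to violate (1.2).

**Lemma 3.1.** *Suppose that a segment of length $m$ from imbalance $x$ to imbalance $y$ has $\sigma_{ij}>0$ for some $i\ne j$. Take three looks at $r_1$, $r_1+m$ and $r_1+2m$, with $D_{r_1}=x$, $D_{r_2}=y$ and any possible final count. If $r_1\sigma_{ij}\ge m^3$, there are untied responses for which $t_2>1$.*

*Proof.* Let $i$ and $j$ refer to subjects of the second segment. Order the responses from lowest to highest as follows: subject $j$; the first segment; the rest of the second segment except $i$; the third segment; subject $i$.

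Between looks 2 and 3, the only old rank that changes is that of subject $i$, which increases by $m$. Let $a_k$ be the ranks of the second segment at look 2. Then $a_j=1$, and $2\le a_k-r_1\le m$ for $k\ne j$. The third segment contributes at most $m^4/4$ to $4I_3$. Since $|\sigma_{ik}|\le1$ and $\sum_k\sigma_{ik}=0$,

$$
4(I_3-I_2)\le2m\sum_k\sigma_{ik}(a_k-r_1)+m^2+\frac{m^4}4<-2m\sigma_{ij}r_1+2m^4\le0.
$$

Finally, $I_3>0$ because the second segment is not deterministic and its scores are distinct. ∎

**Theorem 3.1.** *Under an adjustable biased coin design, information is nondecreasing for all looks, counts and responses if and only if the design is conditionally negative. A sufficient condition is that $F$ be log-concave. If $F\not\equiv1/2$, a necessary condition is*

$$
\limsup_{x\to\infty}\frac{F(x+2)}{F(x)}<1. \tag{3.1}
$$

*When (3.1) fails and $F\not\equiv1/2$, three looks suffice to obtain $t_2>1$.*

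*Proof.* See Appendix A. ∎

The logistic coins $F(x)=1/(1+e^{\beta x})$, $\beta>0$, are log-concave, so no decay faster than exponential can be required. Condition (3.1) fails for every $\operatorname{BCD}(p)$. It also fails for the usual adjustable coins $F(x)=1/(1+x^a)$, $x\ge1$, for every $a>0$.

Large imbalances are not needed. Under the $\operatorname{BCD}(2/3)$, the probabilities $P_x(D_{10}=2)$ for $x=0,2,4$ are in the proportion $234:277:334$. In a segment of length 12 from imbalance 2 to imbalance 2, the covariance $\sigma_{12}$ therefore has the sign of $234\cdot334-277^2=1427>0$, and Lemma 3.1 applies.

## 4. Efron's biased coin design

We now determine when information increases under the $\operatorname{BCD}(p)$, and how much of it can be lost. Put $\mu=p-q$.

Let $S_t=\eta_1+\cdots+\eta_t$ have independent steps, equal to $-1$ with probability $p$ and to $+1$ with probability $q$. For $d\ge0$, let $\Lambda_d$ be the last time at which $S_t=-d$. The walk never returns to its starting point with probability $\mu$, so

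$$
g_d(t):=P(\Lambda_d=t)=\mu P(S_t=-d).
$$

Given $\Lambda_d=t$, the first $t$ steps are uniform over the sequences with sum $-d$. Define

$$
G_d(\mathbf a)=\operatorname{Var}\Big(\sum_{i\le\Lambda_d}a_i\eta_i\Big),\qquad
\Delta(\mathbf a)=\sum_i(a_{i+1}-a_i)^2,
$$

where a finite vector is extended by repeating its last entry. Both forms are unchanged when a constant is added to $\mathbf a$. Subtracting $a_1$ gives

$$
G_d(\mathbf a)\le E(\Lambda_d^3)\,\Delta(\mathbf a). \tag{4.1}
$$

We need three lemmas. The first splits a long segment into two ends and an interior, whose contribution cannot be increased by a contraction. Write $\tilde{\mathbf a}$ for $\mathbf a$ in reversed order.

**Lemma 4.1.** *Fix $p$ and $d$. There are positive constants $m_0,K,c$ such that every segment of length $m\ge m_0$ from $x$ to $y$, with $|x|,|y|\le d$, satisfies*

$$
\big|Q(\mathbf a)-G_{|x|}(\mathbf a)-M(\mathbf a)-G_{|y|}(\tilde{\mathbf a})\big|\le Ke^{-cm}\Delta(\mathbf a),\qquad\mathbf a\in\mathbb R^m, \tag{4.2}
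$$

*where $M(\mathbf a)=\sum_{i<j}c_{ij}(a_i-a_j)^2$ for some $c_{ij}\ge0$. Moreover, with a constant $C_0$ depending only on $p$,*

$$
M(\mathbf a)\le C_0\Delta(\mathbf a),\qquad Q(\mathbf a)\ge pq^2\Delta(\mathbf a). \tag{4.3}
$$

*Proof.* See Appendix B. ∎

**Lemma 4.2.** *If $\mu d\le2$ and $\mathbf b$ is a contraction of $\mathbf a$, then $G_d(\mathbf b)\le G_d(\mathbf a)$.*

*Proof.* See Appendix C. ∎

Let $Z$ be standard normal, with distribution function $\Phi$, and put $\bar\Phi=1-\Phi$. Define

$$
\kappa=\sup_H\frac{\operatorname{Var}H(Z)}{\int H'(z)^2\,\bar\Phi(z)\,dz},\qquad
\gamma=\frac\kappa8\sqrt{\frac{p-q}{pq}}. \tag{4.4}
$$

The supremum is over nonconstant Lipschitz functions whose derivative has compact support. We show in Appendix D that

$$
2(1-e^{-1})\le\kappa\le\sup_z e^{1/2-z}\Big\{\frac{\bar\Phi(z-1)}{\bar\Phi(z)}-1\Big\}<\infty. \tag{4.5}
$$

Numerically, these bounds place $\kappa$ between $1.26$ and $1.34$.

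**Lemma 4.3.** *Fix $p$ and let $d\to\infty$.*

1. *Uniformly over finite vectors $\mathbf a$ and their contractions $\mathbf b$,*
$$
G_d(\mathbf b)\le(\gamma+o(1))\sqrt d\,G_d(\mathbf a)+o(1)\Delta(\mathbf a).
$$
2. *There are nonzero, finitely supported sequences $\mathbf a$, depending on $d$ and with $a_1=0$, whose positive parts satisfy*
$$
G_d(\mathbf a^+)\ge(\gamma-o(1))\sqrt d\,\{G_d(\mathbf a)+C_0\Delta(\mathbf a)\}.
$$

*Proof.* See Appendix D. ∎

The first two lemmas justify (1.2) at the imbalances that usually occur.

**Theorem 4.1.** *For each $p$ there is a constant $C$ such that (1.2) holds under the $\operatorname{BCD}(p)$ for all untied responses, provided that $n\ge2$ and*

$$
|D_{r_l}|\le\frac2{p-q},\qquad r_l-r_{l-1}\ge C\log n,\qquad l=1,\ldots,L. \tag{4.6}
$$

*The logarithmic order cannot be improved in general. For $p=2/3$ there is a $c>0$ such that, for arbitrarily large $n$, one can have $t_2>1$ with untied responses and three looks at least $c\log n$ apart, each with imbalance 2.*

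*Proof.* See Appendix E. ∎

For $k\ge1$, the stationary law of Efron (1971) gives $P(|D_r|\ge k)\to(q/p)^{k-1}$ as $r\to\infty$ with the parity of $k$. Put $j=\lfloor2/\mu\rfloor\ge2$. The limiting probability that a given look violates the first condition in (4.6) is then at most $\{(j-1)/(j+3)\}^j\le0.04$, whatever the value of $p$. Table 1 gives the values for three common coins.

**Table 1.** *Limiting probability that a look satisfies $|D_r|\le2/(p-q)$*

| $p$ | $2/(p-q)$ | $r$ even | $r$ odd |
|---|---|---|---|
| 3/5 | 10 | 0.988 | 0.983 |
| 2/3 | 6 | 0.992 | 0.984 |
| 3/4 | 4 | 0.996 | 0.988 |

Finally, Lemma 4.3 gives the worst case at large imbalances.

**Theorem 4.2.** *For each $p$ there is a sequence $\varepsilon_d\to0$ with the following property. Fix $1\le l<L$, numbers $0<\theta_1<\cdots<\theta_L=1$, and integers $\delta_1,\ldots,\delta_L$ with $d=\max_{k\le l}|\delta_k|\ge1$. Let $n\to\infty$ with $r_k/n\to\theta_k$ and $r_k\equiv\delta_k\pmod 2$. Given $D_{r_k}=\delta_k$ for all $k$, let $t_l^*$ be the maximum of $t_l$ over all responses with $I_L>0$. Then, under the $\operatorname{BCD}(p)$,*

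$$
(\gamma-\varepsilon_d)\sqrt d\le\liminf_{n\to\infty}t_l^*\le\limsup_{n\to\infty}t_l^*\le(\gamma+\varepsilon_d)\sqrt d.
$$

*The same holds if ties are excluded.*

*Proof.* See Appendix F. ∎

## 5. Conclusions

Whether a conditional randomization variance can serve as information depends on the randomization procedure. With simple ranks, it is nondecreasing under Wei's urn design and Smith's designs. Under Efron's design it increases in the range (4.6), but no bound on $t_l$ holds for all counts. The responses that attain the worst case are specially constructed, and large imbalances are rare. Nevertheless, a conditional randomization test is meant to apply to any responses and any observed counts. An implementation should therefore check (1.2), or replace $t_l$ by $\min(1,\max_{k\le l}t_k)$.

Our results concern the fraction (1.1) itself. We have not studied the error made in estimating its denominator at an interim look. We also do not have an explicit condition on $F$ that is both necessary and sufficient in Theorem 3.1.

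## Appendix A: Proof of Theorem 3.1

The equivalence follows from Lemmas 2.1 and 3.1. The last statement of the theorem follows from Lemma 3.1 once (3.1) is shown to be necessary. At imbalance $x$, the ratio (2.2) equals

$$
\frac{F(x)}{F(x-1)}\cdot\frac{F(-x-1)}{F(-x)}.
$$

Both factors are nonincreasing if $F$ is log-concave, and Theorem 2.1 gives sufficiency.

Now let the design be conditionally negative, with $F\not\equiv1/2$. The imbalance chain is positive recurrent with period 2. If $\pi$ is its stationary law, then

$$
P_x(D_t=y)\le\frac{\pi(y)}{\pi(x)},\qquad P_x(D_t=y)\to2\pi(y), \tag{A.1}
$$

where the limit is along $t\equiv x+y\pmod 2$.

*Step 1: $\sum_{k>0}F(k)<\infty$.* Condition on $D_m=0$ and let $m\to\infty$. By (A.1), the law of any fixed number of initial steps converges to their law under $P_x$. Distinct steps therefore have nonpositive covariance under $P_x$, and

$$
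\operatorname{Var}_x(D_{t+h}-D_t)\le h\qquad\text{for all }x,t,h. \tag{A.2}
$$

Suppose that $\sum_{k>0}F(k)=\infty$, and fix $y$ with $F(y)<1/2$. The time $\tau$ needed to reach $y$ from $x>y$ is a sum of independent passage times $\tau_k$ from $k$ to $k-1$, for $y<k\le x$. We have $\tau_k=1$ with probability $1-F(k)$. Otherwise $\tau_k\ge3$, and $\tau_k-1$ is stochastically dominated by the time that a walk with constant upward probability $F(y)$ needs to descend two levels. Hence

$$
\operatorname{Var}\tau_k\ge2F(k),\qquad E|\tau_k-E\tau_k|^3\le CF(k).
$$

By Lyapunov's theorem, $\tau$ is asymptotically normal as $x\to\infty$.

Take $t=\lfloor E\tau\rfloor$ and $h=\lceil(\operatorname{Var}\tau)^{1/2}\rceil$, so that $h\to\infty$. The events $\{\tau\le t\}$ and $\{\tau>t+h\}$ have limiting probabilities $1/2$ and $\bar\Phi(1)$. On the first, $D_t$ and $D_{t+h}$ are $O_P(1)$, by (A.1) and the strong Markov property. On the second, $D_{t+h}-D_t$ is at most $-(1-2F(y))h$ plus a martingale term whose variance is at most $h$. Thus the variance of $(D_{t+h}-D_t)/h$ is bounded away from zero, contrary to (A.2).

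*Step 2: exponential decay.* By Step 1, we can choose a new $y$ so large that

$$
\prod_{k>y}(1-F(k))>2\pi(y).
$$

Let $U_x=\sum_{y<k\le x}(\tau_k-1)/2$. By the Borel–Cantelli lemma, $U_x$ increases to a finite limit $U$. Therefore, as $x\to\infty$,

$$
c_x(k):=P_x(D_{x-y+2k}=y)\longrightarrow c(k):=\sum_{j=0}^kP(U=j)P_y(D_{2(k-j)}=y)>0.
$$

Here $c(0)=P(U=0)>2\pi(y)$, while $c(k)\to2\pi(y)$ as $k\to\infty$. A positive log-concave sequence with a positive limit is nondecreasing. So $c$ is not log-concave, and $c(k)^2<c(k-1)c(k+1)$ for some $k\ge1$.

In the segment from $x$ to $y$ of length $x-y+2k+2$, the inequality $\sigma_{12}\le0$ reads

$$
\frac{F(x+1)\{1-F(x-1)\}}{F(x-1)\{1-F(x+1)\}}\le\frac{c_x(k)^2}{c_{x+2}(k-1)\,c_{x-2}(k+1)}.
$$

Letting $x\to\infty$ gives (3.1). ∎

## Appendix B: Proof of Lemma 4.1

As in Li and Deng (2026, Lemma 2), mark each time in $\{0,\ldots,m\}$ at which $D=0$, independently with probability $\mu$. Since $(1-\mu)/2=q$, the joint probability of a path from $x$ to $y$ and a compatible set of $k$ marks is

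$$
(pq)^{m/2}(p/q)^{(|x|-|y|)/2}\Big(\frac{\mu}{2q}\Big)^k(2q)^{\mathbf 1\{y=0\}}. \tag{B.1}
$$

Given the marks and $D_m=y$, the pieces into which the marks cut the segment are therefore independent. Each is uniform over the sequences with its prescribed sum.

*Inner pieces.* A piece between two marks has sum zero. If its length is $\ell$, its contribution to $\sum a_i\xi_i$ has conditional mean zero and conditional variance $(\ell-1)^{-1}\sum_{i<j}(a_i-a_j)^2$, where $i$ and $j$ run over the piece. Let $M(\mathbf a)$ be the expected total of these variances. It has the stated form.

By the Markov property and (A.1), the $P_x$-probability that a given interval of length $\ell$ is such a piece and that $D_m=y$ is at most $(2q)^{-1}(4pq)^{\ell/2}\pi(y)/\pi(0)$. Also $P_x(D_m=y)\ge\pi(y)$ for large $m$. The variance of the piece is at most $\ell^2$ times the sum of $(a_{i+1}-a_i)^2$ over the piece. Each adjacent pair lies in fewer than $\ell$ intervals of length $\ell$. Summing over $\ell$ gives $M\le C_0\Delta$, with $C_0$ depending only on $p$.

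*End pieces.* Let $W$ be $xa_1-ya_m$ plus the contribution of the remaining assignments. Then $Q(\mathbf a)=M(\mathbf a)+\operatorname{Var}W$. If the first and last marks are at $\lambda$ and $m-\lambda'$, then

$$
W=\sum_{i\le\lambda}(a_i-a_1)\xi_i+\sum_{i>m-\lambda'}(a_i-a_m)\xi_i.
$$

With or without marks, $|W|\le(m+d)\{m\Delta(\mathbf a)\}^{1/2}$. For $t+t'<m$, counting the paths in the two end pieces gives

$$
P_x(\lambda=t,\lambda'=t',D_m=y)=c_y\,g_{|x|}(t)\,g_{|y|}(t')\,P_0(D_{m-t-t'}=0),
$$

where $c_0=1$ and $c_y=(q/p)^{|y|}/(2q)$ for $y\ne0$.

The factors $g$ have exponential tails. By (B.1), the probability of fewer than two marks is exponentially small in $m$. Also $P_0(D_{2k}=0)\to\mu/p$ exponentially fast. Indeed, by renewal at zero its generating function is $\{\mu+(1-4pqz)^{1/2}\}/\{2p(1-z)\}$; see Li and Deng (2026, proof of Lemma 3). It follows that the conditional law of $(\lambda,\lambda')$ is exponentially close in total variation to $g_{|x|}\otimes g_{|y|}$.

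We can thus couple $W$ with

$$
W'=\pm\sum_{i\le\Lambda_{|x|}}(a_i-a_1)\eta_i\pm\sum_{i\le\Lambda'_{|y|}}(\tilde a_i-a_m)\eta_i'
$$

so that $P(W\ne W')$ is exponentially small. Here the two walks are independent, and the signs are determined by $x$ and $y$. We have $|W'|\le(\Lambda_{|x|}+\Lambda'_{|y|})\{m\Delta(\mathbf a)\}^{1/2}$ and $\operatorname{Var}W'=G_{|x|}(\mathbf a)+G_{|y|}(\tilde{\mathbf a})$. The Cauchy–Schwarz inequality now gives (4.2).

*The lower bound.* Since $P_z(D_2=z)\ge2pq$ for every $z$, we have, for large $m$ and $1\le i<m$,

$$
P_x(D_{i-1}=D_{i+1}\mid D_m=y)\ge2pq\,\frac{P_x(D_{m-2}=y)}{P_x(D_m=y)}\ge pq.
$$

Condition further on $D$ at all times of one parity. The intervening pairs of assignments become independent. When $D_{i-1}=D_{i+1}$, the probabilities of the two possible orders have a ratio in $[2q,1/(2q)]$. The pair then contributes a variance of at least $2q(a_{i+1}-a_i)^2$. Averaging over the two parities gives $Q\ge pq^2\Delta$. ∎

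## Appendix C: Proof of Lemma 4.2

Write $\Lambda=\Lambda_d$ and $Y_i=\eta_i\mathbf 1\{i\le\Lambda\}$. The $Y_i$ have constant sum $-d$ and absolutely summable covariances. As in (2.1), it suffices to prove that $\operatorname{Cov}(Y_i,Y_j)\le0$ for $i<j$.

Put $f_t=d\,g_d(t)/t$ and $m_i=\sum_{t\ge i}f_t$ for $t,i\ge1$. Exchangeability given $\Lambda$ yields

$$
EY_i=-m_i,\qquad EY_iY_j=\sum_{t\ge j}\frac{d^2-t}{t(t-1)}\,g_d(t).
$$

This settles the case $d\le1$. For $d\ge2$ and $t\in\{d,d+2,\ldots\}$, let

$$
C_t=\sum_{u\ge t}\frac{d^2-u}{u(u-1)}\,g_d(u)-m_t^2.
$$

Then $\operatorname{Cov}(Y_i,Y_j)\le C_t$ for the least such $t\ge j$. Since $\Lambda\ge2$, we have $C_d=\operatorname{Cov}(\eta_1,\eta_2)=0$. Also $C_t\to0$, and

$$
C_{t+2}-C_t=\frac{g_d(t)}t\,B_t,\qquad B_t=d(m_t+m_{t+2})-\frac{d^2-t}{t-1}.
$$

We show that $B_t\ge0$ implies $B_{t+2}\ge0$. It then follows that $C_t$ first decreases from 0 and afterwards increases to 0, so that it is never positive.

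The implication is trivial if $t+2\ge d^2$. Otherwise $d\ge3$. For every $u\in\{d,d+2,\ldots\}$,

$$
\frac{f_{u+2}}{f_u}=\frac{4pq\,u(u+1)}{(u+2)^2-d^2}\ge\frac{4pq}{1+9/\{4(d^2-4)\}}\ge\frac{4(d^2-4)^2}{d^2(4d^2-7)}=:\theta.
$$

The first inequality uses $(3u-A)/u^2\le9/(4A)$ with $A=d^2-4$. The second uses $4pq=1-\mu^2\ge1-4/d^2$. Summing gives $m_{u+2}\ge\theta m_u$, so the first term of $B_{t+2}$ is at least $\theta$ times the first term of $B_t$. The ratio of the subtracted terms is

$$
\Big(1-\frac2{d^2-t}\Big)\Big(1-\frac2{t+1}\Big)\le\Big(\frac{d^2-3}{d^2+1}\Big)^2\le\theta.
$$

The first inequality holds because the product is largest when $d^2-t=t+1$. The second is equivalent to $d^2(d^2-3)(7d^2-53)+64\ge0$, which holds for $d\ge3$. This proves the implication. ∎

## Appendix D: Proof of (4.5) and Lemma 4.3

*The constant.* With $h=H'$,

$$
\operatorname{Var}H(Z)=\iint h(z)h(z')\,k(z,z')\,dz\,dz',\qquad k(z,z')=\Phi(z\wedge z')\,\bar\Phi(z\vee z'). \tag{D.1}
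$$

The kernel is positive, so the supremum in (4.4) can be restricted to $h\ge0$, and by approximation to smooth $h$. Truncations of $h(z)=e^z$ give the lower bound in (4.5). For the upper bound, insert

$$
2h(z)h(z')\le h(z)^2e^{z'-z}+h(z')^2e^{z-z'}
$$

in (D.1), and use $\int k(z,z')e^{z'}dz'=e^{1/2}\{\bar\Phi(z-1)-\bar\Phi(z)\}$. The function in (4.5) is continuous, with limits 0 and 1 at $-\infty$ and $+\infty$. It is therefore bounded.

*Preliminaries.* Write $\Lambda=\Lambda_d$, and put

$$
\nu=d/\mu,\qquad s^2=4pq\,d/\mu^3,\qquad z_i=(i-\nu)/s,\qquad\omega=\log d.
$$

Then

$$
\gamma\sqrt d=\frac{\kappa\mu^2s}{16pq}. \tag{D.2}
$$

The variable $\Lambda$ is the sum of $d$ independent one-level passage times and an independent copy of $\Lambda_0$. The passage times have mean $1/\mu$ and variance $4pq/\mu^3$, and all summands have exponential tails. By Cramér's theorem [Petrov (1975), Chapter VIII], the normal approximation to either tail of the sum of the passage times has relative error $o(1)$, uniformly within $o(d^{1/6})$ standard deviations. Since $\omega^4/s\to0$ and $P(\Lambda_0>\omega^3)=o(\bar\Phi(2\omega))$, it follows that

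$$
P(\Lambda\ge i)\sim\bar\Phi(z_i),\qquad P(\Lambda<i)\sim\Phi(z_i),\qquad\text{uniformly for }|z_i|\le2\omega. \tag{D.3}
$$

Let $\bar a_t$ be the mean of $a_1,\ldots,a_t$. Conditioning on $\Lambda$ gives $G_d=G^{(0)}+G^{(1)}$, where

$$
G^{(0)}(\mathbf a)=E\Big[\frac{\Lambda^2-d^2}{\Lambda(\Lambda-1)}\sum_{i\le\Lambda}(a_i-\bar a_\Lambda)^2\Big],\qquad
G^{(1)}(\mathbf a)=\operatorname{Var}(d\,\bar a_\Lambda).
$$

A contraction does not increase $G^{(0)}$.

*Proof of part 1.* Let $u=\lfloor\nu-\omega s\rfloor$ and $v=\lfloor\nu+\omega s\rfloor$, and define

$$
\|\mathbf c\|^2=\sum_{i\le v}P(\Lambda\ge i)c_i^2,\qquad
\Gamma(\mathbf c)=\sum_{u<i\le v}c_i\mathbf 1\{\Lambda\ge i\}.
$$

After adding constants, we may assume that $\bar a_u=0$ and that $b_i=f(a_i)$ with $f(0)=0$. Then $b_i$ lies between 0 and $a_i$, and $a_i^2\le(i+u)\Delta(\mathbf a)$. We use three estimates, all uniform in $\mathbf a$ and $f$.

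First,

$$
G_d(\mathbf a)\ge G^{(0)}(\mathbf a)\ge(4pq-o(1))\|\mathbf a\|^2. \tag{D.4}
$$

To see this, restrict the expectation defining $G^{(0)}$ to the event $\{u\le\Lambda\le\nu+2\omega s\}$. On this event the first factor tends uniformly to $1-\mu^2=4pq$. Since $\bar a_u=0$, the Cauchy–Schwarz inequality gives

$$
\sum_{i\le\Lambda}(a_i-\bar a_\Lambda)^2\ge\frac u\Lambda\sum_{i\le\Lambda}a_i^2,
$$

and $u/\Lambda\to1$ uniformly. By (D.3), intersecting with the event changes $P(\Lambda\ge i)$ by a factor $1-o(1)$, uniformly for $i\le v$. This proves (D.4).

Second, for $\mathbf c=\mathbf a$ or $\mathbf c=\mathbf b$,

$$
\big|G^{(1)}(\mathbf c)^{1/2}-\mu\operatorname{sd}\Gamma(\mathbf c)\big|\le C\omega\|\mathbf a\|+Cd^{-1}\Delta(\mathbf a)^{1/2}. \tag{D.5}
$$

Indeed, on $\{u\le\Lambda\le v\}$,

$$
d\,\bar c_\Lambda-\mu\sum_{i\le u}c_i-\mu\Gamma(\mathbf c)=\Big(\frac d\Lambda-\mu\Big)\sum_{i\le\Lambda}c_i,
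$$

and the square of the right side is at most $C\omega^2\sum_{i\le\Lambda}c_i^2$. The complementary event has probability smaller than any negative power of $d$, by (D.3). On it, the left side is bounded by $\Delta(\mathbf a)^{1/2}$ times a fixed polynomial in $\Lambda+d$. Taking $L^2$ norms proves (D.5).

Third, for every $\mathbf c$,

$$
\operatorname{Var}\Gamma(\mathbf c)\le(\kappa+o(1))\,s\,\|\mathbf c\|^2. \tag{D.6}
$$

The left side equals $\sum_{u<i,j\le v}c_ic_jP(\Lambda<i\wedge j)P(\Lambda\ge i\vee j)$. Let $h=|c_i|$ on $[z_i,z_{i+1})$ for $u<i\le v$, and $h=0$ elsewhere. By (D.3) and $\omega/s\to0$, the sum is at most $(1+o(1))s^2$ times the integral (D.1). Likewise $\|\mathbf c\|^2\ge(1-o(1))s\int h^2\bar\Phi$. The definition of $\kappa$ gives (D.6).

We now use the monotonicity of $f$. For every interval $J$,

$$
\Big|\sum_Jb_i\Big|\le\max\Big(\sum_Ja_i^+,\sum_Ja_i^-\Big)=\frac12\sum_J|a_i|+\frac12\Big|\sum_Ja_i\Big|.
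$$

The difference between the values of $\Gamma$ at two independent copies of $\Lambda$ is, up to sign, a sum over an interval. Minkowski's inequality therefore gives

$$
\operatorname{sd}\Gamma(\mathbf b)\le\tfrac12\operatorname{sd}\Gamma(|\mathbf a|)+\tfrac12\operatorname{sd}\Gamma(\mathbf a).
$$

Apply (D.6) to $|\mathbf a|$, apply (D.5) to $\mathbf a$ and $\mathbf b$, and then use (D.4). Since $\omega=o(\sqrt s)$, we obtain

$$
G^{(1)}(\mathbf b)^{1/2}\le(1+o(1))\Big\{\frac{\kappa\mu^2s}{16pq}\,G_d(\mathbf a)\Big\}^{1/2}+Cd^{-1}\Delta(\mathbf a)^{1/2}.
$$

Square this, using $(A+B)^2\le(1+d^{-1})A^2+(1+d)B^2$, and add $G^{(0)}(\mathbf b)\le G_d(\mathbf a)$. Part 1 follows from (D.2).

*Proof of part 2.* Fix a smooth, compactly supported $h=H'\ge0$ whose ratio in (4.4) exceeds $\kappa-\varepsilon$, with $H(-\infty)=0$. Put $\ell=\lceil s^{1/4}\rceil$ and

$$
a_i=(-1)^{\lfloor i/\ell\rfloor}h(z_i).
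$$

Then $a_1=0$ for large $d$, and $\Delta(\mathbf a)=O(s/\ell)=o(s)$. Summation by parts shows that the partial sums of $\mathbf a$ are $O(\ell)$. Since $d\le\Lambda$, this gives $G^{(1)}(\mathbf a)=O(\ell^2)=o(s)$. The first factor in $G^{(0)}$ is bounded and tends to $4pq$ in probability, while $\sum a_i^2=O(s)$. Hence, by (D.3),

$$
G_d(\mathbf a)+C_0\Delta(\mathbf a)\le(4pq+o(1))\,s\int h^2\bar\Phi.
$$

On the other hand, the variables $s^{-1}(d/\Lambda)\sum_{i\le\Lambda}a_i^+$ are uniformly bounded and converge in law to $\mu H(Z)/2$. So

$$
G_d(\mathbf a^+)\ge G^{(1)}(\mathbf a^+)=\big(\mu^2/4+o(1)\big)s^2\operatorname{Var}H(Z).
$$

Take the ratio, use (D.2), and let $\varepsilon\to0$ sufficiently slowly. ∎

## Appendix E: Proof of Theorem 4.1

Apply Lemma 4.1 with $d=\lfloor2/\mu\rfloor$, and let $m$ be the length of the shortest segment. By (4.3), a segment with distinct integer scores has $Q\ge pq^2(m-1)$. In particular, $I_1>0$.

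On passing from look $l$ to look $l+1$, the terms $G$ and $M$ of each old segment do not decrease, by Lemmas 2.1 and 4.2. At either look, the sum of $\Delta$ over the segments is at most $n^3$. Hence

$$
4(I_{l+1}-I_l)\ge pq^2(m-1)-2Ke^{-cm}n^3.
$$

This is positive if $m\ge C\log n$ with $C$ large enough.

For the second statement, let $p=2/3$ and $u_k(x)=P_x(D_{2k}=2)$. In a segment of length $m=2k+2$ from imbalance 2 to imbalance 2,

$$
\sigma_{12}=\frac{4p^2q^2\{u_k(0)u_k(4)-u_k(2)^2\}}{u_{k+1}(2)^2}. \tag{E.1}
$$

Put $U_x=\sum_ku_k(x)z^k$. Let $v=v(z)$ be the generating function of half the first passage time of $S$ to $-2$. It is analytic for $|z|<9/8$ and satisfies $z=9v/(2+v)^2$. The Markov property gives $U_4=vU_2$, $U_{-2}=vU_0$ and

$$
U_0=\frac z6(4U_0+U_2+U_{-2}),\qquad U_2=1+\frac z9(4U_0+4U_2+U_4).
$$

Solving these equations,

$$
U_0=\frac{3v(2+v)}{16(1-v)},\qquad U_2=\frac{(2+v)(8-4v-v^2)}{16(1-v)},\qquad U_0+U_4-2U_2=\frac{v^3+5v^2-10v-32}{16}.
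$$

The only singularity of $U_0$, $U_2$ and $U_4$ in $|z|<9/8$ is a simple pole at 1. So $u_k(x)=3/16+O(0.9^k)$ for $x=0,2,4$, and

$$
u_k(0)u_k(4)-u_k(2)^2=\tfrac3{16}\{u_k(0)+u_k(4)-2u_k(2)\}+O(0.81^k).
$$

By the ballot theorem, the coefficient of $z^k$ in $v^j$ is $(j/k)\binom{2k}{k+j}2^j(2/9)^k$. This is asymptotic to $j2^jk^{-3/2}(8/9)^k$ times a positive constant that does not depend on $j$. Since $24+5\cdot8-10\cdot2>0$, the covariance (E.1) is at least $e^{-C'm}$ for all large even $m$. Apply Lemma 3.1, with $r_1$ the least even integer exceeding $m^3e^{C'm}$ and with final imbalance 2. Then $t_2>1$ and $\log n=O(m)$. ∎

## Appendix F: Proof of Theorem 4.2

*Upper bound.* There are numbers $\varepsilon_d'\to0$, with $K_d:=(\gamma+\varepsilon'_d)\sqrt d\ge1$, such that for every $j\le d$ and every contraction $\mathbf b$ of $\mathbf a$,

$$
G_j(\mathbf b)\le K_dG_j(\mathbf a)+\varepsilon_d'\sqrt d\,\Delta(\mathbf a).
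$$

For large $j$ this is part 1 of Lemma 4.3. For bounded $j$ it follows from (4.1) and $\Delta(\mathbf b)\le\Delta(\mathbf a)$.

On any of the first $l$ segments, let $\mathbf b$ and $\mathbf a$ be the ranks at looks $l$ and $L$. Lemmas 2.1 and 4.1 give, as $n\to\infty$ and uniformly in the responses,

$$
Q(\mathbf b)\le K_dQ(\mathbf a)+\{2\varepsilon_d'\sqrt d+o(1)\}\Delta(\mathbf a)\le\Big\{K_d+\frac{2\varepsilon'_d\sqrt d}{pq^2}+o(1)\Big\}Q(\mathbf a).
$$

Summing over these segments proves the upper bound.

*Lower bound.* It suffices to treat large $d$. Choose $k\le l$ with $|\delta_k|=d$, and take $\mathbf a$ from part 2 of Lemma 4.3. Put $c_j=a_{r_k+1-j}$ for $j\le r_k$, and $c_j=0$ for $j>r_k$. Call subject $j$ *special* if $c_j\ne0$, and *ordinary* otherwise. The special subjects lie within a bounded distance of $r_k$ as $n\to\infty$. Fix $\beta>0$ with $\beta\max_j|c_j|<\min(\theta_1,1-\theta_l)$.

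Place the responses in three groups, from lowest to highest:

- Group A consists of the subjects $j\le r_k$ with $c_j\ge0$.
- Group B consists of the subjects with $c_j<0$ and the subjects $j>r_l$.
- Group C consists of the subjects with $r_k<j\le r_l$.

Within each group, let the ordinary responses increase with $j$. Insert each special subject of A below exactly $\lfloor\beta nc_j\rfloor$ ordinary members of A. Insert each special subject of B above exactly $\lfloor\beta n|c_j|\rfloor$ ordinary members of B. This can be done without ties.

The ordinary members of B have not yet arrived at look $l$. Therefore, uniformly in $j$,

$$
a_{jr_l}=j-\beta nc_j^++O(1),\qquad a_{jn}=j-\beta nc_j+e_j+O(1),
$$

where $e_j$ is constant on each segment and so does not affect $Q$. A vector with entries $j+O(1)$ has $\Delta=O(n)$. By (4.1)–(4.3), it also has $Q=O(n)$. Writing $Q_k$ for the form of the $k$th segment, we obtain

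$$
4I_l=\beta^2n^2\{Q_k(\mathbf c^+)+o(1)\},\qquad4I_L=\beta^2n^2\{Q_k(\mathbf c)+o(1)\}.
$$

In (4.2), the term belonging to the beginning of this segment tends to zero, because the support of $\mathbf c$ recedes from that end and the last entry $a_1$ is zero. Thus

$$
Q_k(\mathbf c^+)\ge G_d(\mathbf a^+)-o(1),\qquad Q_k(\mathbf c)\le G_d(\mathbf a)+C_0\Delta(\mathbf a)+o(1).
$$

Part 2 of Lemma 4.3 completes the proof. ∎
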